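# The Limits of the Small $k$ Opportunity in Fair Top-$k$ Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair top-$k$ selection asks for a linear scoring function under which the $k$ best of $n$ candidates in $\mathbb{R}^d$ include a prescribed number of members of each protected group. For constantly many groups and polylogarithmic $k$, Cai solved the problem in $\tilde O(n^{\lfloor d/2\rfloor})$ expected time in every fixed dimension $d\ge2$. The known hardness results do not reach this regime. We prove lower bounds for it under the Strong Exponential Time Hypothesis (SETH), using only one protected group.

In five dimensions, the exponent $2$ is optimal, already for $k=2$. More generally, for constant $k\ge2$ and $d\ge3k-1$, no algorithm runs in $O(n^{k-\delta})$ time for any $\delta>0$. As the constants $k$ and $d$ both grow, the optimal exponent is $(1\pm o(1))\min(k,d/2)$, so the coefficient $1/2$ in Cai's bound cannot be lowered. Finally, for fixed rational $0<\gamma<1$ and large fixed $d$, instances with $k\le n^\gamma$ require exponent $(1-o(1))(1+\gamma)d/2$.

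## 1 Introduction

Many selection procedures rank candidates by a weighted sum of their attributes and accept the first $k$. If the outcome underrepresents a protected group, one remedy is to change the weights, which keeps a single criterion for everybody [3, 4, 5]. The computational task is then to search for weights that give a fair outcome.

**Example 1.** A committee awards ten fellowships on the basis of five numerical attributes. It wants at least two to go to members of a protected group, and it accepts any non-negative weighting. With three attributes, suitable weights can be sought in near-linear time [4]. With five, the known bound is near-quadratic, although only ten candidates are chosen and the constraint is mild.

Cai [4] observed that small values of $k$ escape the known lower bounds for this problem. In [5], where this is called the "Small $k$ Opportunity", the problem is extended to $n_p$ protected groups and two disparity objectives. With $n_p=\Theta(\log n)$, ties in scores lead to a conditional lower bound of $n^{k-\delta}$ for constant $k$ [5, Corollary 1]. With $n_p=O(1)$ and polylogarithmic $k$, the $k$-level-based algorithm takes $\tilde O(n^{\lfloor d/2\rfloor})$ expected time [5, Theorem 4]. We ask how much further this running time can be reduced.

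### 1.1 Our contributions

Our lower bounds assume SETH. They hold in fixed dimension, with one protected group, no additional constraints on the weights, and no disparity objective. In the table, $\delta,\varepsilon>0$ are arbitrary constants.

| Setting | Upper bound | Running time ruled out |
|---|---|---|
| $d=5$, constant $k\ge2$ | $\tilde O(n^2)$ | $O(n^{2-\delta})$ |
| constant $k\ge2$, $d\ge3k-1$ | $O(n^{k+1})$ | $O(n^{k-\delta})$ |
| constant $k,d$, both large in terms of $\varepsilon$ | $\tilde O(n^{\min(k+1,\lfloor d/2\rfloor)})$ | $O(n^{(1-\varepsilon)\min(k,d/2)})$ |

The first two rows follow from Theorem 1 and the third from Theorem 2. The hard instances remain hard under small perturbations, so these bounds do not depend on ties. Theorem 1 also has a gap form. In five dimensions it is just as hard to tell whether some weighting selects *only* protected candidates or no weighting selects *more than one*.

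Theorem 3 treats $k\le n^\gamma$. For large fixed $d$ it rules out time $O(n^{(1-\varepsilon)(1+\gamma)d/2})$. To first order in $d$, this matches the exponent of the standard bound $O(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$ on the complexity of the first $k$ levels [7].

### 1.2 Related work

Asudeh et al. [3] studied the design of fair linear scoring functions. The fixed-dimensional lower bounds of [4] come from 3SUM and affine degeneracy and use $k=\Theta(n)$. Those of [5] need at least logarithmically many groups. We know of no earlier lower bound for this problem when $k$, $d$ and $n_p$ are all constant. The 3SUM hypothesis has since been refuted [1], and Fischer [9] has recovered many of its geometric consequences from another hypothesis.

The closest geometric result is due to Erickson [8]. He showed that testing whether a convex hull is simplicial needs $\Omega(n^{\lceil d/2\rceil-1})$ sidedness queries and is $\lceil d/2\rceil$-SUM-hard. The first bound concerns a restricted model. The second cannot yield an exponent much above $d/4$, because of the meet-in-the-middle algorithm. Munteanu, Omlor and Phillips [15] prove lower bounds for halfspace discrepancy from affine degeneracy and $k$-SUM, but there a halfspace may contain a linear number of points.

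We use several known ideas. Squared polynomials certify the neighborliness of cyclic polytopes [10]. Spending two dimensions on each discrete choice is common in parameterized geometric reductions [11]. Chinese remaindering was used for SETH lower bounds in low dimensions by Williams [17] and Chen [6]. Saha, Xu and Ye [16] removed its overhead by using number fields with completely split primes. Lemma 3 adapts their idea to products of more than two factors.

## 2 Preliminaries and problem definition

Each candidate $c$ has a point $p(c)\in\mathbb{R}^d$ and is either *protected* or *unprotected*. A *weight vector* is a vector $w\ge0$ with $\|w\|_1=1$, and the score of $c$ is $w\cdot p(c)$. A *top-$k$ subset* for $w$ is a set of $k$ candidates, each scoring at least as high as every candidate outside the set.

**Problem 1 (Fair Top-$k$ Selection, one group).** Given $n$ candidates and integers $L\le U\le k\le n$, decide whether some top-$k$ subset of some weight vector contains between $L$ and $U$ protected candidates.

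An algorithm for the generalized problem of [5] solves Problem 1, under either objective. One tests an arbitrary weight vector in linear time and, if it is unfair, uses it as the reference vector. Our instances have integer attributes of $O(\log n)$ bits, with a constant that depends on the fixed parameters. A translation makes them positive. Logarithms are to base $2$.

**Hypothesis 1 (SETH [12]).** For every $\eta>0$ there is a $q$ such that no bounded-error randomized algorithm decides satisfiability of $q$-CNF formulas on $M$ variables in $O(2^{(1-\eta)M})$ time.

Call a CNF formula *$(q,\Delta)$-sparse* if each clause has between $1$ and $q$ literals, on distinct variables, and each variable occurs in at most $\Delta$ clauses. The following fact is standard.

**Lemma 1.** *Assume SETH. For every $0<\eta<1$ there are $q,\Delta$ such that satisfiability of $(q,\Delta)$-sparse formulas on $M$ variables cannot be decided in $O(2^{(1-\eta)M})$ time.*

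*Proof.* Take $q$ from SETH for $\eta/4$. The sparsification lemma [13] writes a $q$-CNF formula, in time $2^{\eta M/4}M^{O(1)}$, as a disjunction of at most $2^{\eta M/4}$ such formulas with at most $cM$ clauses each, where $c=c(q,\eta)$. In each of them, at most $\eta M/4$ variables occur more than $\Delta=\lceil4qc/\eta\rceil$ times. Branching on these leaves at most $2^{\eta M/2}$ sparse formulas in total. An $O(2^{(1-\eta)M})$ algorithm for them would contradict the choice of $q$. ∎

Given a sparse formula, we greedily color its variables with colors $1,\dots,\chi$, where $\chi=q\Delta$, so that the variables of each clause have distinct colors. We always assume that $M$ is large compared with all constants.

**Scores as affine functions.** Let $Z=\prod_{j=1}^{d-1}[-Z_j,Z_j]$ be a box with positive integers $Z_j$. We call $Z^+=2dZ$ the *enlarged box*. Put $z^d=(-Z_1,\dots,-Z_{d-1})$ and $z^j=z^d+2dZ_je_j$ for $j<d$. The simplex with vertices $z^1,\dots,z^d$ contains $Z$ and lies in $Z^+$. For an affine function $f$ on $\mathbb{R}^{d-1}$, let $\bar f=(f(z^1),\dots,f(z^d))$. Then

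$$w\cdot\bar f=f\Big(\sum_j w_jz^j\Big).\tag{1}$$

Thus candidates can be specified by affine functions, and weight vectors by points of the simplex. If a construction needs fewer than $d-1$ coordinates, we add unused ones.

Consider a family of *red* and a non-empty family of *blue* affine functions, all with integer coefficients. Let $\rho(z)$ be the number of red functions whose value at $z$ is at least that of every blue function.

**Lemma 2.** *Fix $d$ and $k$. With a linear number of arithmetic operations, one can construct one protected candidate per red function and $k$ unprotected candidates per blue function, such that:*

*(a) For each integer point $z\in Z$, there is a weight vector all of whose top-$k$ subsets contain exactly $\min(k,\rho(z))$ protected candidates.*

*(b) If some top-$k$ subset contains at least $h\ge1$ protected candidates, then $\rho(z)\ge h$ for some $z\in Z^+$.*

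*Bit lengths grow by a constant factor. Both properties persist if every attribute is perturbed by less than $1/2$.*

*Proof.* Let the integer $A\ge1$ bound the absolute values of the entries of all vectors $\bar r-\bar b$, with $r$ red and $b$ blue. Put $\Gamma=2(d+1)!\,A^{d+1}$. Represent $r$ by the point $\Gamma\bar r+(1,\dots,1)$, and $b$ by $k$ copies of $\Gamma\bar b$.

For (a), take the weight vector corresponding to $z$ in (1). The red candidates counted by $\rho(z)$ score at least $1$ above every blue candidate. By integrality, the other red candidates score at least $\Gamma-1\ge1$ below the $k$ copies of the best blue function. These comparisons stay strict after perturbation.

For (b), let $S$ be the family of selected red functions, and let

$$\mu=\max_w\ \min_{r\in S,\ b\text{ blue}}\ w\cdot(\bar r-\bar b).$$

Fewer than $k$ unprotected candidates are selected, so every blue function has an unselected copy. Comparing scores gives $\Gamma\mu>-2$, even after perturbation. Now $\mu$ is the optimum of a linear program in $d+1$ variables, attained at a vertex. By Cramer's rule it is a fraction with denominator at most $\Gamma/2$. Hence $\mu\ge0$, and (1) gives a point $z\in Z^+$ with $\rho(z)\ge|S|$. ∎

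## 3 Hardness in low dimensions

We encode a truth assignment as an integer polynomial $P$ of degree less than $h$, so that each clause can be checked from a single value $P(s)$. Excluding an integer value $t$ amounts to the condition $(P(s)-t)^2\ge1$, which is linear in the coefficients of $P$ and $P^2$. There are only $3h-1$ such coefficients, however many points $s$ are tested. The main step is to show that selecting $h$ protected candidates forces the second group of coordinates to describe the square of the first.

**Theorem 1.** *Assume SETH. Fix integers $2\le h\le L\le k$ and $d\ge3h-1$, and fix $\delta>0$. No $O(n^{h-\delta})$-time algorithm distinguishes between the following cases:*

*(i) For some weight vector, every top-$k$ subset has exactly $L$ protected candidates.*

*(ii) For every weight vector, every top-$k$ subset has fewer than $h$ protected candidates.*

*In particular, Problem 1 has no such algorithm for this $L$ and any $U$ with $L\le U\le k$.*

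*Proof.* We may assume $\delta<1$. Take $q,\Delta$ from Lemma 1 with $\eta=\delta/(2h)$, and let $\Phi$ be a $(q,\Delta)$-sparse formula on $M$ variables.

**Assignments as polynomials.** Let $b=\lceil\sqrt M\rceil$. Cut each color class into *columns* of $hb$ variables, padding its last column with dummy variables. There are $J\le M/(hb)+\chi$ columns, and each clause has at most one variable in each column. Cut column $j$ into *cells* $(0,j),\dots,(h-1,j)$ of $b$ variables each.

Choose distinct primes $p_1,\dots,p_J$ between $2^b$ and $2^{b+1}$. Put

$$Q=\prod_jp_j=2^{M/h+O(\sqrt M)},\qquad \Lambda=(2L)!,\qquad S=2^{q(b+1)}.$$

A polynomial $P\in\mathbb{Z}[s]$ *encodes* the assignment that fills cell $(i,j)$ with the $b$ low-order bits of $P(i)\bmod p_j$. Every assignment is encoded by a polynomial of degree less than $h$ with coefficients in $\Lambda\mathbb{Z}\cap[0,\Lambda Q)$. To find one, interpolate modulo each $p_j$, and apply the Chinese remainder theorem to each coefficient with the moduli $p_1,\dots,p_J,\Lambda$.

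For each clause $\kappa$, choose an integer $0\le s_\kappa<S$ with $s_\kappa\equiv i\pmod{p_j}$ for every cell $(i,j)$ that $\kappa$ meets. This is possible because these cells lie in distinct columns. Then $P(s_\kappa)\equiv P(i)\pmod{p_j}$ for each such cell, so the values of the variables of $\kappa$ can be read from the integer $P(s_\kappa)$. Call an integer $t$ *bad for $\kappa$* if the values read from $t$ in this way falsify $\kappa$. Thus $P\in\mathbb{Z}[s]$ encodes a satisfying assignment exactly when no $P(s_\kappa)$ is bad for its clause.

**The instance.** A point $z\in\mathbb{R}^{3h-2}$ lists the coefficients of two real polynomials,

$$P(s)=\sum_{i=0}^{h-1}x_is^i,\qquad G(s)=\sum_{i=1}^{2h-2}y_is^i.$$

The box $Z$ is given by $|x_i|\le\Lambda Q$ and $|y_i|\le h(\Lambda Q)^2$. Put $T=2dh\Lambda QS^h$, so that $|P(s)|\le T$ on $Z^+$ for $0\le s\le S$. For integers $s,t,t'$, define the affine function

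$$f_{s,t,t'}(z)=(t+t')P(s)-tt'-G(s).$$

Apply Lemma 2 to the following functions, where $t$ ranges over the integers with $|t|\le T$:

- the red functions $f_{s,t,t}$, for $s\in\{0,2,\dots,2L-2\}$ and $t\in\Lambda\mathbb{Z}$;
- the blue *guards* $f_{s,t,t+1}$, for $s\in\{0,1,\dots,2L-1\}$;
- the blue *clause functions* $f_{s_\kappa,t,t}+1$, for each clause $\kappa$ and each $t$ bad for $\kappa$.

For a real number $\lambda$, write $R(s)=G(s)+\lambda-P(s)^2$. This polynomial has degree at most $2h-2$, and

$$f_{s,t,t'}(z)-\lambda=-R(s)-(P(s)-t)(P(s)-t').\tag{2}$$

**If $\Phi$ is satisfiable, then (i) holds.** Let $P$ encode a satisfying assignment, with coefficients in $\Lambda\mathbb{Z}\cap[0,\Lambda Q)$. Take $\lambda=P(0)^2$ and $G=P^2-\lambda$. This gives an integer point $z\in Z$ with $R=0$.

By (2), every guard is at most $\lambda$, with equality when $t=P(s)$. Every clause function is at most $\lambda$, because $P(s_\kappa)$ is an integer different from $t$. So the largest blue value is $\lambda$. A red function reaches $\lambda$ exactly when $t=P(s)$. Hence $\rho(z)=L$, and Lemma 2(a) gives (i).

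**If (ii) fails, then $\Phi$ is satisfiable.** By Lemma 2(b), some $z\in Z^+$ has $\rho(z)\ge h$. Let $\lambda$ be the largest blue value at $z$. For $t=\lfloor P(s)\rfloor$ we have $(P(s)-t)(P(s)-t-1)\le0$. Applying (2) to the corresponding guard gives

$$R(s)\ge0\qquad\text{for }s=0,1,\dots,2L-1.\tag{3}$$

A red function $f_{s,t,t}$ counted by $\rho(z)$ satisfies $R(s)+(P(s)-t)^2\le0$. By (3), $R(s)=0$ and $P(s)=t$. We therefore obtain distinct even integers $s_1<\dots<s_h$ with $R(s_i)=0$ and $P(s_i)\in\Lambda\mathbb{Z}$.

Each Lagrange denominator $\prod_{l\ne i}(s_i-s_l)$ divides $s_i!\,(2L-s_i)!$, which divides $\Lambda$. It follows that $P\in\mathbb{Z}[s]$.

Next, let $v_1<\dots<v_{2h}$ be the numbers $s_1,s_1+1,\dots,s_h,s_h+1$. The coefficient of $s^{2h-1}$ in $R$ is zero, so interpolation at these nodes gives

$$\sum_{j=1}^{2h}\frac{R(v_j)}{\prod_{l\ne j}(v_j-v_l)}=0.$$

The terms with odd $j$ vanish. The terms with even $j$ have positive denominators and, by (3), non-negative numerators, so they vanish too. Thus $R$ has $2h$ roots and is identically zero.

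The clause functions are at most $\lambda$, so (2) now gives $(P(s_\kappa)-t)^2\ge1$ for every $t$ that is bad for $\kappa$ and has $|t|\le T$. Since $|P(s_\kappa)|\le T$, no $P(s_\kappa)$ is bad. Hence $P$ encodes a satisfying assignment.

**Running time.** The number of candidates lies between $T$ and $O(MT)$, so $n=2^{M/h+O(\sqrt M)}$. The construction takes $nM^{O(1)}$ time. An $O(n^{h-\delta})$ algorithm would decide $\Phi$ in time $2^{(1-\delta/h)M+O(\sqrt M)}$, contradicting Lemma 1. ∎

Taking $h=2$ determines the exponent in five dimensions.

**Corollary 1.** *Assume SETH. For $d=5$ and any constants $2\le L\le U\le k$, Problem 1 cannot be solved in $O(n^{2-\delta})$ time for any $\delta>0$. The exponent in [5, Theorem 4] is therefore optimal for $d=5$.*

**Remark 1.** Taking $h=L=k$ shows that, under SETH, the $n^{k-\delta}$ lower bound of [5] holds for the selection problem with a single protected group once $d\ge3k-1$. In [5] the difficulty lies in breaking ties for one weight vector. Here each weight vector is easy to test, and the difficulty lies in the search.

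## 4 Hardness in high dimensions

Theorem 1 spends three dimensions per unit of exponent, and the upper bound leaves room for only two. To save the third, we combine all clause checks into one integer with few possible values and try each value in turn. Sections 4.1 and 4.2 construct this integer. Sections 4.3 and 4.4 compute it geometrically.

### 4.1 Packing bits into integers

We use the following consequence of the Golod–Shafarevich theorem, taken from [2, Section 2.1].

**Fact 1.** *The maximal totally real pro-2 extension of $\mathbb{Q}$ that is unramified outside $\{3,5,7,11,13,17\}$ and in which $101$ splits completely is infinite. Each of its subfields of finite degree $D$ has discriminant at most $r_0^D$, where $r_0=3\cdot5\cdot7\cdot11\cdot13\cdot17$.*

A finite 2-group has subgroups of every index dividing its order, so such subfields exist for every power of two $D$.

Fix integers $q\ge1$ and $g\ge2$. A *list* consists of at most $g$ tuples $(u_1,\dots,u_r)$ of vectors in $\{0,1\}^D$, each with $1\le r\le q$. It is *null* if the coordinatewise product of every tuple is the zero vector. Its *value* under a map $\varphi:\{0,1\}^D\to\mathbb{Z}$ is the sum of $\varphi(u_1)\cdots\varphi(u_r)$ over its tuples.

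**Lemma 3.** *There is an absolute integer constant $c_0$ with the following property. For every power of two $D$, there is an integer-valued map $\varphi$ with $0\le\varphi<g^{c_0qD}$ under which no null list has the same value as a non-null list.*

*Proof.* Let $\mathcal O$ be the ring of integers of a field of degree $D$ from Fact 1. Its real embeddings make it a lattice in $\mathbb{R}^D$, with coordinatewise multiplication.

We first show that every point of $\mathbb{R}^D$ is within $\ell_\infty$ distance $12r_0$ of $\mathcal O$. The dual lattice $\mathcal O^*$ is the inverse different, so its non-zero elements have field norm at least $r_0^{-D}$ in absolute value. Every non-zero $y\in8r_0\mathcal O^*$ therefore satisfies $\prod_i|y_i|\ge8^D$. In particular, each cube $a+[0,1)^D$ with $a\in\mathbb{Z}^D$ contains at most one point of $8r_0\mathcal O^*$. Writing $\langle t\rangle=\max(1,|t|)$, we get

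$$\sum_{0\ne y\in8r_0\mathcal O^*}\prod_i\langle y_i\rangle^{-3}\ \le\ 8^{-D}\sum_{y\in8r_0\mathcal O^*}\prod_i\langle y_i\rangle^{-2}\ \le\ 8^{-D}\Big(2+\frac{\pi^2}{3}\Big)^D<1.\tag{4}$$

Let $\theta$ be the threefold convolution of the indicator of $[-\frac12,\frac12]$. It is supported on $[-\frac32,\frac32]$, and its Fourier transform satisfies $\hat\theta(0)=1$ and $|\hat\theta(t)|\le\langle t\rangle^{-3}$. Consider the continuous periodic function

$$F(x)=\sum_{\alpha\in\mathcal O}\prod_i\theta\Big(\frac{x_i-\alpha_i}{8r_0}\Big).$$

Up to a common positive factor, its Fourier coefficients are $\prod_i\hat\theta(y_i)$ for $y\in8r_0\mathcal O^*$. By (4), the constant coefficient exceeds the sum of the absolute values of the others. Hence $F>0$ everywhere, which proves the distance bound.

Choose $\nu$ with $g<101^\nu\le101g$. Since $101$ splits completely, there is a ring isomorphism $\mathcal O/101^\nu\mathcal O\cong(\mathbb{Z}/101^\nu\mathbb{Z})^D$. By the distance bound, each $u\in\{0,1\}^D$ has a representative $\psi(u)\in\mathcal O$ with $\|\psi(u)\|_\infty\le1212\,r_0g$.

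For a list, let $\xi\in\mathcal O$ be its value computed with $\psi$ in place of $\varphi$. Then $\|\xi\|_\infty\le H:=g(1212\,r_0g)^q$. Modulo $101^\nu$, the element $\xi$ records for each coordinate how many tuples have product $1$ there. These counts are at most $g$, so the list is null exactly when $\xi\in101^\nu\mathcal O$.

Let $\mathfrak p$ be a prime above $101$, and let $e$ be least with $101^e>(2H)^D$. We have $\mathcal O/\mathfrak p^e\cong\mathbb{Z}/101^e\mathbb{Z}$. Define $\varphi(u)$ as the integer in $[0,101^e)$ congruent to $\psi(u)$ modulo $\mathfrak p^e$. Note that $101^e\le101(2H)^D\le g^{c_0qD}$ for an absolute constant $c_0$.

If two lists have the same value under $\varphi$, their elements satisfy $\xi-\xi'\in\mathfrak p^e$. The norm of $\xi-\xi'$ is then divisible by $101^e$ and is at most $(2H)^D$ in absolute value. So $\xi=\xi'$, and the lists are both null or both non-null. ∎

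### 4.2 From formulas to triangular systems

Fix $q,\Delta$ and $g\ge2$. Let $\Phi$ be a $(q,\Delta)$-sparse formula whose $M$ variables are divided into $g$ *parts* of size at most $m$, some possibly empty. Suppose that all variables of part $i$ have the same color $\mathrm{col}(i)$. Put $N=2^m$.

**Lemma 4.** *In time $N^{1+o(1)}$ one can compute:*

- *a positive integer $Q\le N^{c_1\log g}$, where $c_1$ depends only on $q$ and $\Delta$;*
- *for each part $i$ and each assignment $\alpha$ to it, an affine function $\ell_{i,\alpha}$ of $t\in\mathbb{R}^g$ that involves only coordinates $t_{i'}$ with $\mathrm{col}(i')<\mathrm{col}(i)$;*
- *a linear function $\sigma$ of $t$, and a polynomial-time test that declares certain integers good.*

*All coefficients are integers in $[0,Q)$. Whenever $t\in\mathbb{Z}^g$ and assignments $\alpha_1,\dots,\alpha_g$ to the parts satisfy*

$$t_i\equiv\ell_{i,\alpha_i}(t)\pmod Q\qquad\text{for all }i,\tag{5}$$

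*the assignment $(\alpha_1,\dots,\alpha_g)$ satisfies $\Phi$ if and only if $\sigma(t)$ is good.*

*Proof.* Let $D$ be the power of two with $\frac14\log M<D\le\frac12\log M$. We find the map $\varphi$ of Lemma 3 by exhaustive search, so the number field is never constructed. There are $2^{O(\sqrt M\log M)}$ maps to try and $M^{O(1)}$ lists to check for each. Since $m\ge M/g$, this takes $N^{o(1)}$ time.

The *type* of a clause is the set of parts it meets. These parts have distinct colors, and each contains one variable of the clause. Group the clauses of each type into *bundles* of $D$, repeating a clause to fill the last bundle. Each part occurs in at most $\Delta m/D+(g+1)^q\le2\Delta m/D$ bundles. We can therefore greedily divide the bundles into $J\le2q\Delta m/D$ classes so that the bundles in one class have disjoint types. Each class has at most $g$ bundles.

Let $B=g^{(c_0+8)q^2D}$. This exceeds both $M^2$ and the value of every list. Assign distinct primes $p_1,\dots,p_J\in(B,2B]$ to the classes, and put $Q=\prod_jp_j$. Then

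$$\log Q\le J\log(2B)=O(q^3\Delta\,m\log g).$$

For a bundle $\beta$ and a part $i$ of its type, let $u_{\beta,i}(\alpha)\in\{0,1\}^D$ mark the clauses of $\beta$ whose literal in part $i$ is false under $\alpha$. All clauses of $\beta$ hold exactly when the vectors $u_{\beta,i}(\alpha_i)$ have coordinatewise product zero.

We specify the functions modulo each $p_j$ and combine their coefficients by the Chinese remainder theorem. For each bundle $\beta$ of class $j$, write its type as $i_1,\dots,i_r$ in increasing order of color, and set

$$\ell_{i_s,\alpha}(t)\equiv\varphi(u_{\beta,i_s}(\alpha))\,t_{i_{s-1}}\pmod{p_j}\qquad(1\le s\le r),$$

where $t_{i_0}$ stands for $1$. These prescriptions do not conflict, because the types in class $j$ are disjoint. For parts in none of these types, set $\ell_{i,\alpha}\equiv0\pmod{p_j}$. Let $\sigma(t)$ be congruent modulo $p_j$ to the sum of the last coordinates $t_{i_r}$ over the bundles of class $j$.

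Under (5), induction on $s$ gives $t_{i_r}\equiv\prod_s\varphi(u_{\beta,i_s}(\alpha_{i_s}))\pmod{p_j}$. Hence $\sigma(t)\bmod p_j$ equals the value of the list formed by the bundles of class $j$. Declare an integer $v$ good if, for every $j$, the residue $v\bmod p_j$ is the value of a null list. Lemma 3 gives the claimed equivalence. ∎

**A common setup.** Both remaining reductions use the numbers

$$X=2000\,dg\,Q^2N^2,\qquad A_c=2dg\,QX^{c-1}\quad(1\le c\le\chi),$$

and a box $Z$ in which $|t_i|\le X^{\mathrm{col}(i)}$. For a part $i$ of color $c$, we have $|\ell_{i,\alpha}|\le A_c$ on $Z^+$. So for any sequence $\alpha^1,\alpha^2,\dots$ of assignments to this part, the *shifted functions* $u_a=\ell_{i,\alpha^a}+3aA_c$ satisfy

$$0\le u_a\le4aA_c\quad\text{and}\quad u_a<u_{a+1}\qquad\text{on }Z^+.\tag{6}$$

The shifts are multiples of $Q$ and do not affect (5).

On $Z$ we have $|\sigma|\le gQX^\chi$. Call a good integer $v$ with $|v|\le gQX^\chi$ a *target*. There are $N^{O(\log g)}$ targets, and they can be listed in $N^{O(\log g)}$ time. Here and below, the constants hidden in exponents depend only on $q$ and $\Delta$.

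### 4.3 Hardness for constant $k$

**Theorem 2.** *Assume SETH. For every $\varepsilon>0$ there is an $h_0$ such that, for all constants $k,d$ with $\min(k,d/2)\ge h_0$, Problem 1 cannot be solved in $O(n^{(1-\varepsilon)\min(k,d/2)})$ time.*

*Proof.* Assume $\varepsilon<1$, and take $q,\Delta$ from Lemma 1 with $\eta=\varepsilon/2$. This fixes $\chi$. Let $h=\min(k-1,\lfloor(d-1)/2\rfloor)$, so that $\min(k,d/2)\le h+1$. We take $h_0$ large enough that $h>\chi$.

Given a $(q,\Delta)$-sparse formula $\Phi$, put $m=\lceil M/(h-\chi)\rceil$. Cutting the color classes into parts of size at most $m$ gives at most $h$ parts. Add empty parts, of any color, to reach $g=h$, and apply Lemma 4. List the assignments to part $i$ in a sequence of length $N$, with repetitions if needed. Let $u_{i,1},\dots,u_{i,N}$ be the corresponding shifted functions.

**The instances.** We use the $2h$ coordinates $t_1,\dots,t_h,y_1,\dots,y_h$, with $|y_i|\le2NX^\chi$ in $Z$. Define

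$$F_{i,a}(t)=\sum_{a'=1}^{a}\big(t_i-u_{i,a'}(t)\big)\qquad(0\le a\le N).$$

For each target $v$, apply Lemma 2 to the following functions:

- blue: $2F_{i,a}-2y_i$ for all $i$ and $0\le a\le N$, together with $\sigma-v$ and $v-\sigma$;
- red: $F_{i,a-1}+F_{i,a}-2y_i$ for all $i$ and $1\le a\le N$, together with the zero function.

Set $L=h+1$ and $U=k$. We claim that $\Phi$ is satisfiable exactly when one of these instances has a fair weight vector.

**Correctness.** Suppose that indices $a_1,\dots,a_h$ describe a satisfying assignment. Define $t_i=u_{i,a_i}(t)$ in increasing order of color. By (6) and $4NA_c\le X^c$, these integers respect the bounds of $Z$. By Lemma 4, $v=\sigma(t)$ is a target.

The terms $t_i-u_{i,a}(t)$ are positive for $a<a_i$, zero for $a=a_i$, and negative for $a>a_i$. So $F_{i,a}(t)$ is largest exactly at $a=a_i-1$ and $a=a_i$. Let $y_i$ be this largest value, which is at most $2NX^\chi$. At the point $(t,y)$, the largest blue value is $0$, and exactly $h+1$ red functions reach it. Lemma 2(a) gives a fair weight vector.

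Conversely, suppose that the instance for $v$ has a fair weight vector. By Lemma 2(b), $\rho(t,y)\ge h+1$ at some point of $Z^+$. Each red function is the average of two blue functions, so it can be counted only if those two are equal. For the function indexed by $(i,a)$, this means $t_i=u_{i,a}(t)$. By (6), that holds for at most one $a$ per part. For the zero function, it means $\sigma(t)=v$.

As $h+1$ functions are counted, we have $\sigma(t)=v$, and each part has an index $a_i$ with $t_i=u_{i,a_i}(t)$. Induction on the color shows that $t$ is an integer vector, so (5) holds. Since $v$ is good, $\Phi$ is satisfiable.

**Running time.** Each instance has $n=\Theta(N)$ candidates. An algorithm with the stated running time would decide $\Phi$ in time $N^{(1-\varepsilon)h+O(\log h)}$, including the repetitions needed to reduce its error probability. For large $h_0$, this exponent is at most $(1-\varepsilon/2)(h-\chi)$. Since $N^{h-\chi}=O(2^M)$, this contradicts Lemma 1. ∎

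**Corollary 2.** *For constants $k$ and $d$, let $e(k,d)$ be the infimum of all $e$ for which Problem 1 has an $O(n^e)$-time randomized algorithm. Under SETH,*

$$e(k,d)=(1\pm o(1))\min(k,d/2)\qquad\text{as }\min(k,d)\to\infty.$$

*Proof.* Theorem 2 gives the lower bound, and [5, Theorem 4] gives $e(k,d)\le\lfloor d/2\rfloor$. Also $e(k,d)\le k+1$. Indeed, whether a given $k$-subset is a top-$k$ subset for some weight vector is a linear program with $O(n)$ constraints in fixed dimension, which takes $O(n)$ time [14]. ∎

### 4.4 Hardness for polynomial $k$

When $k$ is larger, each pair of dimensions can hold about $nk$ choices. We arrange them in about $n/k$ clusters, each a grid of side about $k$. Unlike the previous reductions, this one uses the convention of [4, 5] that ties may be broken freely.

**Theorem 3.** *Assume SETH. For every $\varepsilon>0$ and rational $0<\gamma<1$, there is a $d_0$ such that, for every constant $d\ge d_0$, Problem 1 restricted to $k\le n^\gamma$ cannot be solved in $O(n^{(1-\varepsilon)(1+\gamma)d/2})$ time.*

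*Proof.* Take $q,\Delta,\Phi$ as in Theorem 2. Let $h=\lfloor(d-1)/2\rfloor$, with $d_0$ large enough that $h>\chi$. Let $m$ be least with $(m+\lfloor\gamma m\rfloor)(h-\chi)\ge M$. Put $N=2^m$ and $K=2^{\lfloor\gamma m\rfloor}$.

Cut the color classes into $h$ *blocks* of at most $m+\lfloor\gamma m\rfloor$ variables, some possibly empty. Split each block into a part $i$ of size at most $m$ and a part $i'$ of size at most $\lfloor\gamma m\rfloor$, both with the color of the block. Apply Lemma 4 with $g=2h$. The only coordinates are $t_1,\dots,t_{2h}$.

**One block.** Let the block have color $c$. Put $W=32KA_c$ and $x=t_i-t_{i'}$. List the assignments to part $i$ in $N/K$ sequences of length $K$, and those to part $i'$ in one such sequence, with repetitions if needed. Write $u_{j,a}$ and $u'_a$ for the shifted functions, where $1\le j\le N/K$ and $1\le a\le K$. By (6), on $Z^+$ they lie in $[0,W/8]$ and increase strictly with $a$.

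For $j\in\frac12\mathbb{Z}$, define

$$E_j=8Q(2jx-j^2W)-t_{i'}.$$

The *guards* of the block are $E_{1/2},E_{3/2},\dots,E_{N/K+1/2}$. For each integer $1\le j\le N/K$, *cluster $j$* consists of the functions

$$f_{j,a}=E_j+u_{j,a}-(x-jW),\qquad f'_{j,a}=E_j+u'_a\qquad(1\le a\le K).$$

Writing $\xi=x-jW$, we have

$$E_{j+\theta}-E_j=8Q\,\theta\,(2\xi-\theta W).\tag{7}$$

If $|\xi|\ge W/2$, one of the guards $E_{j\pm1/2}$ equals $E_j+8Q(|\xi|-W/4)\ge E_j+4|\xi|$. Every function of cluster $j$ is at most $E_j+W/8+|\xi|$, which is smaller. This proves the following on $Z^+$:

$(\ast)$ If $|x-jW|\ge W/2$, then every function of cluster $j$ is strictly below some guard.

The equations $f_{j,a}=f'_{j,a'}=0$ are equivalent to

$$x=jW+u_{j,a}-u'_{a'},\qquad t_{i'}=8Q(2jx-j^2W)+u'_{a'}.\tag{8}$$

They determine $t_i$ and $t_{i'}$ from the coordinates of smaller color. If those coordinates are integers, then so are $t_i$ and $t_{i'}$, and $t_i\equiv u_{j,a}$ and $t_{i'}\equiv u'_{a'}$ modulo $Q$. If those coordinates respect the bounds of $Z$, then $|x|\le36NA_c$, and so $|t_i|,|t_{i'}|\le872\,QN^2A_c\le X^c$.

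**The instances.** For each target $v$ and each integer $0\le r\le2hK$, set

$$k=2r+2h+1,\qquad L=r+2h+1,\qquad U=k.$$

Call all cluster functions, together with one zero function, *twins*. Using (1), represent each twin by one protected and one unprotected candidate at the same point. Add the two guards $\sigma-v$ and $v-\sigma$, and represent every guard by $k$ unprotected candidates.

There are $\Theta(N)$ twins and $O(N/K)$ guards, and $k=O(K)=O(N^\gamma)$. After adding further copies of one guard if necessary, we have $n=\Theta(N)$ and $k\le n^\gamma$.

**Correctness.** A satisfying assignment chooses indices $j,a,a'$ in each block. Solving (8) in increasing order of color gives an integer point $t\in Z$ satisfying (5), so $v=\sigma(t)$ is a target.

In each block we have $|\xi|\le W/8$ and $E_j=-u'_{a'}\le0$. By (7), all guards of the block are negative. By $(\ast)$, so are all functions of its other clusters. In cluster $j$, exactly two functions vanish. Altogether, exactly $2h+1$ twins are zero, some number $r\le2hK$ of twins are positive, and no guard is positive.

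Select both candidates of each positive twin and the protected candidate of each zero twin. This is a top-$k$ subset with $L$ protected candidates in the instance for $(v,r)$.

Conversely, take a fair top-$k$ subset in the instance for $(v,r)$, at a point $t\in Z^+$. Let $\lambda$ be its lowest score. The subset has at most $r<k$ unprotected candidates, so every guard has an unselected copy and is at most $\lambda$. Moreover, at least $L-r=2h+1$ twins have only their protected candidate selected. Each of these twins has value exactly $\lambda$.

By $(\ast)$, the twins of value $\lambda$ in one block lie in a single cluster. By (6), they include at most one $f_{j,a}$ and at most one $f'_{j,a'}$. Hence every block contributes exactly two, and the zero function is among them as well. So $\lambda=0$, and (8) holds in every block. Induction on the color shows that $t$ is an integer vector satisfying (5). The two extra guards give $\sigma(t)=v$, so $\Phi$ is satisfiable by Lemma 4.

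**Running time.** There are $N^{O(\log h)}$ instances, and $d/2\le h+1$. An algorithm with the stated running time would decide $\Phi$ in time $N^{(1-\varepsilon)(1+\gamma)h+O(\log h)}$. Since $N^{(1+\gamma)(h-\chi)}=O(2^M)$, this is $O(2^{(1-\varepsilon/2)M})$ for large $d_0$, contradicting Lemma 1. ∎

## 5 Conclusion

Under SETH, the $k$-level-based algorithm of [4, 5] for small $k$ has the optimal exponent in five dimensions and the optimal leading coefficient as the dimension grows. One protected group and constant $k$ suffice for both conclusions.

We have not determined the exact exponent for $d=4$ or for any fixed $d\ge6$. For $d\ge6$ our explicit lower bound on the exponent is $\lfloor(d+1)/3\rfloor$. The lower-order term in the bound $d/2-o(d)$ is not explicit, because it depends on how fast the complexity of $q$-SAT approaches $2^M$.
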